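# Sharp Layerwise Rates in the Gaussian Approximation of Randomly Initialized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quadratic Wasserstein distance between a deep ReLU network with Gaussian parameters and its limiting Gaussian process, both seen as random $L^2$ functions on a sphere of dimension $d\ge7$. The result holds up to logarithmic factors, simultaneously in all hidden and output layer sizes. It shows that the hidden layers are not interchangeable: for a scalar output, a layer of width $n$ costs $n^{-3/(2d)}$ if it comes first and only $n^{-9/(2(d+2))}$ in any other position. The difference disappears when the output layer is large.

## 1. Introduction

Designing a deep neural network includes deciding how to distribute the neurons among its layers. Infinite-width theory gives no guidance on this choice, because its limit does not remember the proportions of the network. They can be seen only in the rate of convergence, and only if that rate is known from above and from below for each layer separately.

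### 1.1. Random neural networks

A fully connected network with independent, suitably scaled Gaussian parameters converges to a Gaussian process as its hidden layers grow [Nea96, Lee+18, Mat+18]. Let $n_1,\dots,n_{L-1}$ be the hidden widths and $n_L$ the output size. On a fixed finite set of inputs, Basteri and Trevisan [BT24] bounded the quadratic Wasserstein distance to the limit by
$$C\sqrt{n_L}\sum_{\ell=1}^{L-1}n_\ell^{-1/2}.\tag{1.1}$$
This expression is symmetric in the hidden widths, and the error per output does not depend on $n_L$. We ask whether these two features survive when the network is regarded as a random function. In particular, *does the order of the hidden layers matter?*

### 1.2. Our contribution

We show that both features are lost, and we find the expression that replaces (1.1). Let $\mathbb S^d\subseteq\mathbb R^{n_0}$, $n_0=d+1$, carry the uniform probability measure, and let $\mathcal W_2$ be the quadratic Wasserstein distance on $L^2(\mathbb S^d;\mathbb R^{n_L})$.

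**Theorem 1.1.** *Let $d\ge7$ and $L\ge3$. Let $f^{(L)}$ be a fully connected ReLU network with independent centered Gaussian parameters, the weights $W^{(\ell)}_{ij}$ having variance $1/n_\ell$ and the biases variance $1$. Let $G^{(L)}$ be its limiting Gaussian process. For arbitrary $n_1,\dots,n_L\ge1$, set*
$$\varepsilon=n_1^{-\frac3{2d}}+\sum_{\ell=2}^{L-1}\min\left\{n_\ell^{-\frac3{2d}},\ \Big(\frac{n_L}{n_\ell}\Big)^{\frac9{2(d+2)}}\right\}.$$
*Then, with $C$ depending on $d$ and $L$ only,*
$$\frac{\sqrt{n_L}\,\varepsilon}{C\log^C(2+1/\varepsilon)}\le\mathcal W_2\big(f^{(L)},G^{(L)}\big)\le C\sqrt{n_L}\,\varepsilon\log^C(2+1/\varepsilon).$$

For example, take $d=7$, one output and two hidden layers. Up to logarithms, the widths $(N^7,N^3)$ give distance $N^{-3/2}$, whereas $(N^3,N^7)$ give $N^{-9/14}$. In general, for one output, all hidden layers after the first can be narrowed from $n_1$ to $n_1^{(d+2)/(3d)}$ without changing the rate, and none can be narrowed by a further power.

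A heuristic count explains the exponents. The Gaussian process has about $R^d$ independent modes of frequency comparable to $R$, of total size $R^{-3/2}$. In the network, a fixed fraction of the energy of these modes comes from the hypersurfaces on which the neurons of any given layer switch on. In the first layer these are hyperplane sections, described by boundedly many numbers. In later layers they have regularity $3/2$, and about $R^{2(d-1)/3}$ numbers are needed to locate one within distance $1/R$. The randomness of a layer is therefore exhausted when $n_1=R^d$ in the first case, and when $n_\ell R^{2(d-1)/3}=R^d$ in the second.

### 1.3. Related literature

For finitely many inputs and non-degenerate kernels, (1.1) has been improved to the order of the inverse width [Tre23, CP25]. The problem of functional rates for deep networks is raised in [BT24, Section 5].

For shallow ReLU networks, Eldan, Mikulincer and Schramm [EMS21] obtained a logarithmic rate in $\mathcal W_2$, and Klukowski [Klu22] a polynomial one. See also [CMSV23] for a weaker metric and [WAG26] for polynomial activations. For deep networks the closest results are the following two. Favaro, Hanin, Marinucci, Nourdin and Peccati [Fav+23] prove the rate $(\min_\ell n_\ell)^{-1/8}$ for $\mathcal W_2$ in Sobolev spaces. Balasubramanian, Goldstein, Ross and Salim [BGRS24] prove bounds in the uniform norm, which are small when the widths decrease quickly from layer to layer. Neither functional bound comes with a lower bound. We are not aware of an earlier result showing that the exponent of a layer depends on its position.

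A common method is to condition on the hidden layers, so that the output becomes Gaussian. We use it, together with the layer-by-layer replacement of [BT24], for the exponent $3/(2d)$. It cannot give more (Section 5). For the second exponent we condition in the opposite way: we freeze the top of the network and use only the randomness entering the second hidden layer.

Several tools are borrowed. Lemma 2.2 is an anisotropic form of an inequality of Ledoux, Nourdin and Peccati [LNP15]. Stein kernels built from inner weights appear in [Mik22, EMS21], and the Clark–Ocone formula is combined with Stein's method in [PT13]. The Gaussian conditioning in Section 4 goes back to [Bol14] and was applied to backpropagation in [Yan20]. The lower bound combines an entropy inequality of the type in [RZ16] with the classical encoding of a boundary by local polynomial pieces [Dud74].

### 1.4. Extensions and future work

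We have not tracked the dependence on $d$ and $L$, and we do not know whether the logarithms can be removed. The restriction $d\ge7$ is exactly the condition $9/(2(d+2))\le1/2$. In smaller dimension one would have to go beyond the central limit scale, which our upper bound does not do. Other activations, the uniform norm and non-Gaussian weights are also left open.

### 1.5. Structure of the paper

Section 2 fixes the notation and collects preliminary facts. Section 3 states and proves Theorem 3.1, a more detailed form of Theorem 1.1, assuming a lemma on the fluctuations of backpropagation. That lemma is proved in Section 4. Section 5 draws some consequences.

## 2. Notation

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $L$. For a random variable, $X=O(a)$ means that $(\mathbb E|X|^q)^{1/q}\le C_qa$ for every finite $q$. By Hölder's inequality, such bounds can be multiplied. We write
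$$m=n_L,\qquad n=\min_{2\le\ell\le L-1}n_\ell .$$
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm on $\mathbb S^d$ or $\mathbb S^d\times\mathbb S^d$. Kernels are identified with integral operators, and rotation invariant kernels with functions of $u=\langle x,y\rangle$.

### 2.1. Functions on the sphere

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, whose rank is of order $(1+j)^{d-1}$. Sums of these projections are written $\Pi_{\le R}$, $\Pi_{>R}$, and so on. Let $P_j$ be the corresponding Gegenbauer polynomial, normalized by $P_j(1)=1$.

For $0<h\le1$, let $\pi_h$ be the uniform law on pairs $(x,x')$ at geodesic distance $h$. Then
$$\int|\varphi(x)-\varphi(x')|^2d\pi_h=2\sum_j\big(1-P_j(\cos h)\big)\|\Pi_j\varphi\|^2\asymp\sum_j\min(1,jh)^2\|\Pi_j\varphi\|^2.\tag{2.1}$$
The last step is classical. It follows from Taylor's formula for small $jh$, the Mehler–Heine formula for intermediate $jh$, and $|P_j(\cos h)|\lesssim(jh)^{-(d-1)/2}$ for large $jh$ [Sze75].

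The rotation fields $\mathsf L=x_a\partial_b-x_b\partial_a$, $a<b$, commute with $\Pi_j$, and their squares sum to the spherical Laplacian $\Delta$. Hence, for $\rho\ge1$,
$$\|\Pi_{\ge\rho}\varphi\|^2\lesssim\rho^{-2}\sum_{\mathsf L}\int|\mathsf L\varphi(x)-\mathsf L\varphi(x')|^2d\pi_{1/\rho}.\tag{2.2}$$

**Lemma 2.1.** *If $\Xi(u)$ is a power series with non-negative coefficients and $0<\eta\le1$, then $\operatorname{tr}(\Pi_{>\rho}\Xi)\lesssim e^{-\eta\rho/3}\,\Xi(1+\eta^2)$.*

*Proof.* Every monomial is a non-negative combination of the $P_j$. So $\Xi(u)=\sum_j\operatorname{tr}(\Pi_j\Xi)P_j(u)$ also at $u=1+\eta^2$, by Tonelli's theorem. Laplace's formula reads $P_j(u)=\mathbb E(u+\xi\sqrt{u^2-1})^j$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. The integrand is positive, and restricting to $\xi\ge1/2$ gives $P_j(1+\eta^2)\gtrsim e^{\eta j/3}$. ∎

### 2.2. Random variables and Gaussian processes

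We write $\mathcal N(K)$ for the centered Gaussian law with covariance $K$. Let $\xi_1,\dots,\xi_4$ be centered and jointly Gaussian, with correlations $\cos\theta_{ab}$, $\theta_{ab}\in[0,\pi/2]$. Then
$$\mathbb P(\xi_1\xi_2<0)=\frac{\theta_{12}}\pi,\qquad\mathbb P(\xi_1\xi_2<0,\ \xi_3\xi_4<0)\lesssim\frac{\theta_{12}\theta_{34}}{\theta_{13}}.\tag{2.3}$$
To see the second bound, represent the signs as those of $\langle w_a,\omega\rangle$, with unit vectors $w_a$ and $\omega$ uniform on $\mathbb S^3$. The event forces $|\langle w_1,\omega\rangle|\le\theta_{12}$ and $|\langle w_3,\omega\rangle|\le\theta_{34}$. In the plane of $w_1,w_3$ this is a parallelogram of area $4\theta_{12}\theta_{34}/\sin\theta_{13}$, and the projection of $\omega$ onto that plane is uniform on the unit disc.

Next, let $G\sim\mathcal N(K)$, and let $Y$ take finitely many values, with probabilities $p(y)$ and Shannon entropy $\operatorname{Ent}(Y)$. Whatever their joint law,
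$$\mathbb E\langle G,Y\rangle\le\sqrt{2\operatorname{Ent}(Y)\,\mathbb E\langle Y,KY\rangle}.\tag{2.4}$$
Indeed, $\mathbb E\big[p(Y)e^{\beta\langle G,Y\rangle-\beta^2\langle Y,KY\rangle/2}\big]\le\sum_yp(y)=1$. Apply Jensen's inequality and optimize over $\beta>0$.

### 2.3. Wasserstein distance

We write $\mathcal W_2(X,Y)$ for the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over all couplings of the two laws. We use the triangle inequality and the convexity of $\mathcal W_2^2$ without comment. A random matrix $\tau$ is a *Stein kernel* for a centered random vector $X$ if
$$\mathbb E[X_j\phi(X)]=\mathbb E\sum_i\tau_{ij}\partial_i\phi(X)\quad\text{for all }j\text{ and }\phi\in C_c^\infty.$$

**Lemma 2.2.** *If $X$ and $\tau$ are square integrable and $\Lambda=\operatorname{diag}(\lambda_i)>0$, then*
$$\mathcal W_2^2(X,\mathcal N(\Lambda))\le2\sum_{i,j}\frac{\mathbb E(\tau-\Lambda)_{ij}^2}{\max(\lambda_i,\lambda_j)}.$$

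*Proof.* Order the $\lambda_i$ decreasingly, and let $U$ be the upper triangular matrix with the same symmetric part as $\tau-\Lambda$. Take an independent $Z\sim\mathcal N(\Lambda)$ and put $X_\theta=X\cos\theta+Z\sin\theta$. The Stein identity and Gaussian integration by parts give
$$\frac d{d\theta}\mathbb E\phi(X_\theta)=-\sin\theta\cos\theta\,\mathbb E\sum_{i\le j}U_{ij}\partial_{ij}\phi(X_\theta)=-\cos\theta\,\mathbb E\langle V,\nabla\phi(X_\theta)\rangle,$$
where $V_j=\sum_{i\le j}U_{ij}Z_i/\lambda_i$. Thus the laws of $X_\theta$ solve the continuity equation with velocity $-\cos\theta\,\mathbb E[V|X_\theta]$. The $\mathcal W_2$-length of such a curve is at most the integral of the $L^2$ norm of its velocity [AGS08, Theorem 8.3.1]. Integrating over $[0,\pi/2]$ gives $\mathcal W_2^2\le\mathbb E|V|^2=\sum_{i\le j}\mathbb EU_{ij}^2/\lambda_i$. ∎

### 2.4. Deep neural networks

Let $\sigma(z)=\max(z,0)$, acting componentwise. The network is defined by
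$$f^{(1)}(x)=W^{(0)}x+b^{(0)},\qquad f^{(\ell+1)}=W^{(\ell)}\sigma(f^{(\ell)})+b^{(\ell)},$$
with $W^{(\ell)}\in\mathbb R^{n_{\ell+1}\times n_\ell}$. Let $F^{(\ell)}:\mathbb R^{n_\ell}\to\mathbb R^m$ be the part of the network above layer $\ell$, so that $f^{(L)}=F^{(\ell)}\circ f^{(\ell)}$ and $F^{(L)}$ is the identity. Averaging over one weight matrix at a time gives
$$\mathbb E|F^{(\ell)}(z)-F^{(\ell)}(z')|^2\le\frac m{n_\ell}|z-z'|^2.\tag{2.5}$$

**Lemma 2.3.** *Let $g$ be a component of $f^{(\ell)}$, let $x,x'$ lie in the closed unit ball, and let $e$ be a unit vector. Then $g(x)=O(1)$, $\partial_eg(x)=O(1)$, and*
$$\mathbb E(\partial_eg(x))^2=\frac{2^{1-\ell}}{n_0},\qquad\mathbb E|\partial_eg(x)-\partial_eg(x')|^2\lesssim|x-x'|.$$
*Consequently, $\mathbb E\|\Pi_{>R}g\|^2\lesssim R^{-3}$ for $R\ge1$, and*
$$\mathbb E|g(x')-g(x)-\langle\nabla g(x),x'-x\rangle|\lesssim|x-x'|^{3/2}.$$

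*Proof.* At a fixed point, no pre-activation vanishes, almost surely, so the derivatives exist. Given the previous layer, $g$ is Gaussian. By induction this gives the two $O(1)$ bounds, and also $g(x)-g(x')=O(|x-x'|)$.

If $g_+$ is a component of the next layer, then $\mathbb E(\partial_eg_+)^2=\mathbb E[1_{g>0}(\partial_eg)^2]=\frac12\mathbb E(\partial_eg)^2$ by symmetry. Similarly,
$$\mathbb E|\partial_eg_+(x)-\partial_eg_+(x')|^2\le2\mathbb E|\partial_eg(x)-\partial_eg(x')|^2+2\mathbb E\big[(\partial_eg(x))^2\,1_{g(x)g(x')<0}\big].$$
Integrating first over the bias of $g$ bounds the indicator by $|g(x)-g(x')|$, which closes the induction. The last two claims follow from (2.2) and from integration along a segment. ∎

### 2.5. Neural network Gaussian processes

The process $G^{(\ell)}$ has $n_\ell$ independent components with law $\mathcal N(K^{(\ell)})$. With $v_\ell=K^{(\ell)}(1)$, the kernels are [CS09]
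$$K^{(1)}(u)=1+\frac u{n_0},\qquad K^{(\ell+1)}=\kappa_\ell\circ K^{(\ell)},\qquad\kappa_\ell(z)=1+v_\ell J(z/v_\ell),$$
where $2\pi J(\cos\theta)=\sin\theta+(\pi-\theta)\cos\theta$. We have
$$J'(\cos\theta)=\frac{\pi-\theta}{2\pi},\qquad J''(z)=\frac1{2\pi\sqrt{1-z^2}}.$$
So $J$ has non-negative Taylor coefficients. All the kernels take positive values, and $v_\ell-K^{(\ell)}(u)\asymp1-u$.

We use the following case of [BB21, Theorem 1]. Suppose that $K$ is smooth on $[-1,1)$, and that for small $t$ the function $K(1-t)=K(1)-at+bt^{3/2}+\cdots$ is a convergent series in $\sqrt t$, with $b>0$. Then the eigenvalue of $K$ in degree $j$ is asymptotic to a positive multiple of $j^{-d-3}$.

By induction, these hypotheses hold for $K^{(\ell)}$, $\ell\ge2$. All Taylor coefficients of these kernels are positive, so all their eigenvalues $\lambda_j^{(\ell)}$ are positive too. Therefore
$$\lambda_j^{(\ell)}\asymp(1+j)^{-d-3},\qquad\operatorname{tr}(\Pi_{>R}K^{(\ell)})\lesssim R^{-3}\qquad(2\le\ell\le L).\tag{2.6}$$
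In view of Lemma 2.2, the relevant seminorm on kernels is
$$[T]_R^2=\sum_{i,j\le R}(1+i\wedge j)^{d+3}\,\|\Pi_iT\Pi_j\|^2.$$

## 3. Proof of Main Result

Define the critical frequencies
$$R_1=n_1^{1/d},\qquad R_\ell=\max\big\{n_\ell^{1/d},\,(n_\ell/m)^{3/(d+2)}\big\}\quad(2\le\ell\le L-1),$$
so that $\varepsilon=\sum_\ell R_\ell^{-3/2}$.

**Theorem 3.1.** *In the setting of Theorem 1.1, let $\mathcal D=m^{-1/2}\,\mathcal W_2(f^{(L)},G^{(L)})$. Then*
$$\mathcal D\lesssim\sum_{\ell=1}^{L-1}n_\ell^{-\frac3{2d}}\log^C(2n_\ell).\tag{3.1}$$
*If $m\le n$, then also*
$$\mathcal D\lesssim n_1^{-\frac3{2d}}\log^C(2n_1)+(m/n)^{\frac9{2(d+2)}}\log^C(2n).\tag{3.2}$$
*Conversely, for every $1\le\ell\le L-1$,*
$$\mathcal D\gtrsim\big(R_\ell\log(2R_\ell)\big)^{-3/2}.\tag{3.3}$$

This implies Theorem 1.1. For the upper bound, use (3.1) if $(n/m)^{3/(d+2)}\le n^{1/d}$. Otherwise $m<n$ and $\log(2n)\lesssim\log(2n/m)$, and we use (3.2). For the lower bound, apply (3.3) to the smallest $R_\ell$.

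### 3.1. Conditioning on the lower layers

Let $H^{(\ell)}=F^{(\ell)}\circ G^{(\ell)}$, with $G^{(\ell)}$ independent of $F^{(\ell)}$. Then $H^{(1)}$ has the law of $f^{(L)}$, and $H^{(L)}=G^{(L)}$. So (3.1) follows from
$$\mathcal W_2^2(H^{(\ell)},H^{(\ell+1)})\lesssim m\,n_\ell^{-3/d}\log^C(2n_\ell).\tag{3.4}$$
To prove this we need a fourth moment estimate.

**Lemma 3.2.** *If $g\sim\mathcal N(K^{(\ell)})$, $\ell\ge1$, and $\rho\ge1$, then $\mathbb E\|\Pi_{\ge\rho}\sigma(g)\|^4\lesssim\rho^{-6}\log^2(2\rho)$.*

*Proof.* By (2.6), or directly if $\ell=1$, the function $g$ has a square integrable gradient, and $\mathsf Lg(x)$ is Gaussian with bounded variance. Apply (2.2) to $\sigma(g)$, with $h=1/\rho$. The integrand is at most
$$2|\mathsf Lg(x)-\mathsf Lg(x')|^2+2|\mathsf Lg(x)|^2\,1_{g(x)g(x')<0}.$$
The integral of the first term is the squared norm of a Gaussian element. Its mean is $\lesssim\sum_{j\ge1}j^{-2}\min(1,jh)^2\lesssim h$, so its second moment is $\lesssim h^2$.

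In the second term, truncate $|\mathsf Lg(x)|^2$ at $C\log(2\rho)$. The remainder has second moment $\lesssim h^2$. By (2.3), the truncated integral has second moment
$$\lesssim\log^2(2\rho)\iint\frac{h^2}{|x-y|}\,dx\,dy\lesssim h^2\log^2(2\rho).\qquad∎$$

Let $\varphi_i=\sigma(G_i^{(\ell)})$. Given $G^{(\ell)}$, the components of $W^{(\ell)}\sigma(G^{(\ell)})+b^{(\ell)}$ are independent with law $\mathcal N(\widehat K)$, where
$$\widehat K=1+\frac1{n_\ell}\sum_i\varphi_i\otimes\varphi_i,\qquad\mathbb E\widehat K=K^{(\ell+1)}.$$
By (2.5), the left side of (3.4) is at most $m\,\mathbb E\mathcal W_2^2(\mathcal N(\widehat K),\mathcal N(K^{(\ell+1)}))$. The covariance of a Gaussian vector is a Stein kernel for it. Truncating at frequency $R$ and using Lemma 2.2 and (2.6), we get
$$\mathbb E\mathcal W_2^2\big(\mathcal N(\widehat K),\mathcal N(K^{(\ell+1)})\big)\lesssim R^{-3}+\frac1{n_\ell}\sum_{i,j\le R}(1+i\wedge j)^{d+3}\,\mathbb E\big[\|\Pi_i\varphi_1\|^2\|\Pi_j\varphi_1\|^2\big].$$
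The terms with $i\wedge j=0$ have bounded sum. By Lemma 3.2, those with $\rho\le i\wedge j<2\rho$ have sum $\lesssim\rho^{d-3}\log^2(2\rho)$. Summing over dyadic $\rho$ and choosing $R=n_\ell^{1/d}$ proves (3.4).

### 3.2. Conditioning on the upper layers

We now prove (3.2). Put
$$R=(n/m)^{3/(d+2)},\qquad F=F^{(2)},\qquad G=G^{(2)},\qquad\kappa=\kappa_{L-1}\circ\dots\circ\kappa_2,$$
and note that $1\le R\le n^{1/3}$. By Lemma 2.3 and (2.6), removing the frequencies above $R$ from $f^{(L)}$ and $G^{(L)}$ costs $\lesssim\sqrt m\,R^{-3/2}$. In view of (3.4) with $\ell=1$, it remains to show that
$$\mathcal W_2\big(\Pi_{\le R}F(G),\,\Pi_{\le R}G^{(L)}\big)\lesssim\sqrt m\,R^{-3/2}\log^C(2n).\tag{3.5}$$

Everything we need about $F$ is in the next lemma, proved in Section 4. For an array $(X_{ab})$, write
$$\square X=X_{13}-X_{14}-X_{23}+X_{24}.$$
Let $\overline F=\mathbb E[F(G(x))\,|\,F]\in\mathbb R^m$, which does not depend on $x$.

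**Lemma 3.3.** *Let $Z_1,\dots,Z_4\in\mathbb R^{n_2}$ be independent of $F$. Assume that the vectors $(Z_a[i])_{a\le4}$, $i\le n_2$, are independent and centered Gaussian, with covariances $v_2\cos\theta_{ab}$, where $\theta_{aa}=0$ and $\theta_{ab}\in[0,\pi/2]$. Fix output indices $\alpha,\beta$. For $a\in\{1,2\}$ and $b\in\{3,4\}$, set*
$$X_{ab}=\langle\nabla F_\alpha(Z_a),\nabla F_\beta(Z_b)\rangle-1_{\alpha=\beta}\,\kappa'(v_2\cos\theta_{ab}).$$
*Let $\vartheta=n^{-1/2}+\max_{a,b\le4}\theta_{ab}$. Then $\nabla F_\alpha(Z_a)=O(1)$, $X_{ab}=O(n^{-1/2})$, and*
$$\mathbb E(X_{23}-X_{13})^2+\mathbb E(X_{14}-X_{13})^2\lesssim\frac\vartheta n,\qquad\mathbb E(\square X)^2\lesssim\frac1n\Big(\frac{\theta_{12}\theta_{34}}{\theta_{13}}+\vartheta^2\Big).$$
*Moreover, $\mathcal W_2^2\big(\overline F,\mathcal N(\kappa(0)\,\mathrm{Id}_m)\big)\lesssim m/n$.*

*Revealing $G$ scale by scale.* Let $\bar x=(x,\sqrt{n_0})/\sqrt{n_0+1}$, a unit vector, and
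$$r(x,y)=\langle\bar x,\bar y\rangle=\frac{K^{(1)}(x,y)}{v_1}=1-\frac{|x-y|^2}{2(n_0+1)}.$$
The formula for $J''$ shows that $K^{(2)}=\sum_ka_kr^k$, where $a_0,a_1>0$, $a_k\asymp k^{-5/2}$ for even $k\ge2$, and $a_k=0$ for odd $k\ge3$.

Take independent standard Brownian motions $B^{i,k}$ in $(\mathbb R^{n_0+1})^{\otimes k}$. With $t_k=\min\{(t-k)^+,1\}$, define
$$G_t(x)[i]=\sum_k\sqrt{a_k}\,\langle B^{i,k}_{t_k},\bar x^{\otimes k}\rangle,\qquad K_t=\sum_kt_ka_kr^k.$$
The components of $G_t$ have covariance $K_t$, and we may take $G=G_\infty$. Let $(\mathcal G_t)$ be the filtration of the processes $t\mapsto B^{i,k}_{t_k}$. For the rest of this subsection, $k=\lfloor t\rfloor$ and $s=1+t$. Since $a_1>0$ and $\sum_jja_j<\infty$,
$$v_2-K_t(x,y)\asymp s^{-3/2}+|x-y|^2.\tag{3.6}$$

*A Stein kernel.* Condition on $F$, which is a Lipschitz map. By the chain rule [Nua06, Proposition 1.2.4], the Malliavin derivative of $F_\alpha(G(x))$ at time $t$ is $\sqrt{a_k}\,\nabla F_\alpha(G(x))\otimes\bar x^{\otimes k}$.

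For square integrable functionals $\Phi,\Phi'$ with square integrable Malliavin derivatives, the Clark–Ocone formula [Nua06, Proposition 1.3.14] and the Itô isometry give
$$\operatorname{Cov}(\Phi,\Phi')=\int_0^\infty\mathbb E\big\langle D_t\Phi,\mathbb E[D_t\Phi'|\mathcal G_t]\big\rangle\,dt.$$
Take for $\Phi'$ a coordinate of $\Pi_{\le R}(F(G)-\overline F)$, and for $\Phi$ a test function of this vector. It follows that, given $F$, the vector has a Stein kernel with blocks $\Pi_{\le R}\tau^{\alpha\beta}\Pi_{\le R}$, where
$$\tau^{\alpha\beta}(x,y)=\int_0^\infty a_k\,r(x,y)^k\,\langle\nabla F_\alpha(G(x)),V_t^\beta(y)\rangle\,dt,\qquad V_t^\beta(y)=\mathbb E[\nabla F_\beta(G(y))\,|\,F,\mathcal G_t].$$
We compare it with
$$K^\circ=K^{(L)}-\kappa(0)=\int_0^\infty a_kr^k\kappa'(K_t)\,dt.$$
The Taylor coefficients of $\kappa$ are non-negative and $\kappa'(0)>0$. Hence $K^\circ\ge\kappa'(0)K^{(2)}$ as operators, and the eigenvalues of $K^\circ$ are $\gtrsim(1+j)^{-d-3}$.

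Given $F$, couple $\Pi_{\le R}(F(G)-\overline F)$ optimally with the projection of a process having $m$ independent $\mathcal N(K^\circ)$ components. This projection is independent of $F$. Adding to it an independent constant with law $\mathcal N(\kappa(0)\mathrm{Id}_m)$, in place of $\overline F$, produces the law of $\Pi_{\le R}G^{(L)}$. By Lemma 2.2, the last claim of Lemma 3.3 and Minkowski's inequality, the left side of (3.5) is therefore
$$\lesssim\sqrt{\frac mn}+m\max_{\alpha,\beta}\int_0^\infty s^{-5/2}\big(\mathbb E[T_t]_R^2\big)^{1/2}dt,\tag{3.7}$$
where
$$T_t(x,y)=r(x,y)^k\Big(\langle\nabla F_\alpha(G(x)),V_t^\beta(y)\rangle-1_{\alpha=\beta}\,\kappa'(K_t(x,y))\Big).$$

Fix $t$ and a large constant $C_0$, and set
$$\rho=\min\{R,\ C_0s^{3/4}\log(2n)\},\qquad h=1/\rho.$$
If $1\le i\wedge j\le\rho$, then $(1+i\wedge j)^{d+3}\lesssim\rho^{d+3}\min(1,ih)^2\min(1,jh)^2$. Applying (2.1) in both variables,
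$$[T_t]_R^2\lesssim\|T_t\|^2+\rho^{d+3}\iint|\square T_t|^2\,d\pi_h\,d\pi_h+1_{\rho<R}\,R^{d+3}\|T_t\Pi_{>\rho}\|^2.\tag{3.8}$$
Here $\square T_t=T_t(x,y)-T_t(x,y')-T_t(x',y)+T_t(x',y')$. We bound the three terms in turn.

*First term.* Let $\widetilde G$ be the sum of $G_t$ and an independent copy of $G-G_t$. Apply Lemma 3.3 to
$$(Z_1,Z_2,Z_3,Z_4)=\big(G(x),G(x'),\widetilde G(y),\widetilde G(y')\big).$$
The four values of $T_t$ in $\square T_t$ are obtained by averaging $c_{ab}X_{ab}$ over the independent copy, where the $c_{ab}$ are the corresponding values of $r^k$. By Jensen's inequality, it suffices to estimate the variables $c_{ab}X_{ab}$ and their linear combinations.

Let $w=e^{-cs|x-y|^2}$ with $c$ small. Then $r(x,y)^k\lesssim w$ and
$$\iint w^2|x-y|^q\,dx\,dy\lesssim s^{-(d+q)/2}\qquad(q=-1,0,2).\tag{3.9}$$
In particular, $\mathbb E\|T_t\|^2\lesssim s^{-d/2}/n$.

*Second term.* We claim that
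$$\mathbb E\iint|\square T_t|^2\,d\pi_h\,d\pi_h\lesssim\frac{s^{-d/2}}n\big(s^{-1}+s^2h^4\big).\tag{3.10}$$
If $h>s^{-1/2}$, this follows from the bound on the first term. So let $h\le s^{-1/2}$, and expand
$$\square(cX)=(\square c)X_{13}+(c_{24}-c_{23})(X_{23}-X_{13})+(c_{24}-c_{14})(X_{14}-X_{13})+c_{24}\,\square X.$$
Within distance $2h$ of $(x,y)$, the derivatives of $r^k$ of order $j\le2$ are $\lesssim s^{j/2}w$. The four coefficients are thus bounded by multiples of $sh^2w$, $\sqrt s\,hw$, $\sqrt s\,hw$ and $w$, respectively. By (3.6),
$$\theta_{12},\theta_{34}\lesssim h,\qquad\theta_{13}\gtrsim|x-y|,\qquad\vartheta^2\lesssim|x-y|^2+s^{-1}+n^{-1}.$$
Lemma 3.3 and the inequality $sh^2\vartheta\le s^2h^4+\vartheta^2$ give
$$\mathbb E|\square T_t|^2\lesssim\frac{w^2}n\Big(s^2h^4+\frac{h^2}{|x-y|}+|x-y|^2+\frac1s+\frac1n\Big).$$
Integrate using (3.9). Both $h^2\sqrt s$ and $h^{4/3}$ are at most $s^{-1}+s^2h^4$, and $1/n\le R^{-4/3}\le h^{4/3}$. This proves (3.10).

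*Third term.* Here we use the smoothness of the conditional expectation $V_t^\beta$. Let $U(y)=\bar y^{\otimes k}\otimes V_t^\beta(y)$. The Hermite expansion of $\nabla F_\beta$ gives
$$\mathbb E\langle U(y),U(y')\rangle=r(y,y')^k\,\Psi\big(K_t(y,y')/v_2\big),$$
where $\Psi$ has non-negative Taylor coefficients and $\Psi(1)=\mathbb E|\nabla F_\beta(G(y))|^2\lesssim1$.

Regard $r$ and $K_t$ as polynomials in $u$, and evaluate them at $u=1+\eta^2$, with $\eta=cs^{-3/4}$. For $j\le k$ we have $r^j\le1+2j\eta^2$ there. So (3.6) gives $K_t(1+\eta^2)\le v_2$ if $c$ is small. Lemma 2.1, applied to $r^k\Psi(K_t/v_2)$ and to $r^k\kappa'(K_t)$, now yields
$$\mathbb E\|\Pi_{>\rho}U\|^2+\big\|\big(r^k\kappa'(K_t)\big)\Pi_{>\rho}\big\|\lesssim e^{-\eta\rho/3}.$$
The random part of $T_t$ is $\langle\bar x^{\otimes k}\otimes\nabla F_\alpha(G(x)),U(y)\rangle$. Both $\|\nabla F_\alpha(G)\|$ and $\|U\|$ are $O(1)$, so the Cauchy–Schwarz inequality gives $\mathbb E\|T_t\Pi_{>\rho}\|^2\lesssim e^{-\eta\rho/6}$. If $\rho<R$, then $\eta\rho=cC_0\log(2n)$. For $C_0$ large, the third term of (3.8) therefore has mean $\lesssim1/n$.

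*Conclusion.* We have shown that
$$n\,\mathbb E[T_t]_R^2\lesssim1+s^{-d/2}\big(\rho^{d+3}s^{-1}+\rho^{d-1}s^2\big)\lesssim\begin{cases}s^{(d+5)/4}\log^C(2n),&s\le R^{4/3},\\ 1+R^{d-1}s^{2-d/2},&s>R^{4/3}.\end{cases}$$
Since $d\ge7$, the integral in (3.7) is at most a multiple of
$$\frac{\log^C(2n)}{\sqrt n}\Big(1+\int_1^{R^{4/3}}s^{\frac{d-15}8}ds+R^{\frac{d-1}2}\int_{R^{4/3}}^\infty s^{-\frac{d+6}4}ds\Big)\lesssim\frac{R^{(d-7)/6}}{\sqrt n}\log^{C+1}(2n).$$
By the choice of $R$, we have $mn^{-1/2}R^{(d-7)/6}=\sqrt m\,R^{-3/2}$ and $n^{-1/2}\le R^{-3/2}$. This proves (3.5), and hence (3.2).

### 3.3. The lower bound

Fix $1\le\ell\le L-1$. We construct a random test function that is correlated with the network, but has too little entropy to be comparably correlated with the Gaussian process.

In this subsection $R$ is a large parameter, chosen at the end. Given a small constant $c_0>0$, put
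$$h=c_0\quad\text{if }\ell=1,\qquad h=c_0R^{-2/3}\quad\text{if }\ell\ge2.$$
In both cases $Rh\to\infty$ as $R\to\infty$, and we assume $Rh\ge1$.

*One neuron.* Choose $\asymp h^{-d}$ disjoint caps of radius $h$, with centers $x_p$. Choose cutoffs $0\le\chi_p\le1$ supported in them, with $\sum_p\int\chi_p\gtrsim1$ and derivatives of order $j\le2d$ bounded by $Ch^{-j}$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi^{(2d-2)}(0)=1$, so that $\int\sigma\,\psi^{(2d)}=1$.

Let $g$ be a component of $f^{(\ell)}$, with bias $b$, and let $g_p(x)=g(x_p)+\langle\nabla g(x_p),x-x_p\rangle$. For a large constant $B$, define
$$\zeta=\sum_p1_{|\nabla g(x_p)|\le B}\,\chi_p\,\psi(Rg_p),\qquad y=R^{-2d}\Delta^d\zeta.$$
On the $p$-th cap both functions vanish unless $|\nabla g(x_p)|\le B$. In that case the Leibniz rule gives
$$\big|y-\chi_p\,|\nabla_{\mathbb S}\,g_p|^{2d}\,\psi^{(2d)}(Rg_p)\big|\le\frac{C_B}{Rh}\,1_{|g_p|\le1/R},\tag{3.11}$$
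where $\nabla_{\mathbb S}$ is the tangential gradient.

The quantities $g_p-b$, $\nabla g$ and $g-g_p$ do not depend on $b$. Let $\mathbb E_b$ denote integration over $b$ alone, and $\gamma$ the standard Gaussian density. At every point, $\mathbb E_b1_{|g_p|\le1/R}\le1/R$ and
$$\big|\mathbb E_b\big[\sigma(g_p)\psi^{(2d)}(Rg_p)\big]-R^{-2}\gamma(g_p-b)\big|\lesssim R^{-3}.$$
By Lemma 2.3 and the Paley–Zygmund inequality, $|\nabla_{\mathbb S}\,g_p(x)|\ge c$ with probability at least $c$. Also $\nabla g(x_p)$ and $g_p(x)-b$ are $O(1)$. We can therefore fix $B$ so that
$$\mathbb E\big[1_{|\nabla g(x_p)|\le B}\,|\nabla_{\mathbb S}\,g_p(x)|^{2d}\,\gamma(g_p(x)-b)\big]\gtrsim1.$$

Replacing $\sigma(g_p)$ by $\sigma(g)$ on each cap changes the expected scalar product with $y$ by $\lesssim h^{3/2}/R$, by Lemma 2.3. If $\ell=1$ it changes nothing. Together with (3.11), this gives
$$\mathbb E\langle\sigma(g),y\rangle\ge R^{-2}\big(c-Cc_0^{3/2}-C/(Rh)\big),$$
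with $c,C$ independent of $c_0$. Fix $c_0$ small. Then, for all large $R$,
$$\mathbb E\langle\sigma(g),y\rangle\gtrsim R^{-2},\qquad\mathbb E\|y\|^2+\mathbb E\|\zeta\|^2\lesssim R^{-1}.\tag{3.12}$$

*Discretization.* Call a cap active if $|\nabla g(x_p)|\le B$ and $|g(x_p)|\le(B+1)h$. Only active caps contribute to $\zeta$, and each cap is active with probability $\lesssim h$.

On active caps, round the coefficients of $g_p$ to a grid of mesh $R^{-4}$. This changes $\zeta$ and $y$ uniformly by $\lesssim R^{-3}$, so (3.12) remains true. We keep the same notation for the rounded functions. The data of an active cap take at most $R^C$ values, so each cap carries entropy $\lesssim h\log R$. Hence
$$\operatorname{Ent}(y)\lesssim h^{1-d}\log R.\tag{3.13}$$
Moreover, $y$ has integral zero and $\|\Pi_jy\|\lesssim(j/R)^{2d}\|\Pi_j\zeta\|$. Using this for $j\le R$, and (2.6) for all $j$, we obtain
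$$\mathbb E\langle y,K^{(L)}y\rangle\lesssim R^{-d-3}\,\mathbb E\big(\|\zeta\|^2+\|y\|^2\big)\lesssim R^{-d-4}.\tag{3.14}$$

*The whole layer.* Let $y_i$ be the function associated with the $i$-th neuron of layer $\ell$. Put $A^{(j)}=W^{(L-1)}\cdots W^{(j)}$ and $A=A^{(\ell)}$, and define
$$Y_\alpha=\sum_{i=1}^{n_\ell}\operatorname{sgn}(A_{\alpha i})\,y_i,\qquad\alpha=1,\dots,m.$$
The matrix $A$ is independent of $f^{(\ell)}$, and its law is invariant under a change of sign of any column. Cross terms therefore vanish, and (3.12)–(3.14) give
$$\mathbb E\|Y\|^2\lesssim\frac{mn_\ell}R,\qquad\mathbb E\langle Y,K^{(L)}Y\rangle\lesssim\frac{mn_\ell}{R^{d+4}},\qquad\operatorname{Ent}(Y)\lesssim n_\ell\big(m+h^{1-d}\log R\big).$$

For $\ell<j\le L-1$, change the signs of $W^{(j)}$, $W^{(j-1)}$ and $b^{(j-1)}$. This preserves $Y$ and the law of the parameters, and turns $A^{(j)}\sigma(f^{(j)})$ into $-A^{(j)}\sigma(-f^{(j)})$. Since $\sigma(z)-\sigma(-z)=z$ and $Y$ is orthogonal to constants,
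$$\mathbb E\langle A^{(j)}\sigma(f^{(j)}),Y\rangle=\tfrac12\,\mathbb E\langle A^{(j-1)}\sigma(f^{(j-1)}),Y\rangle.$$
Conditioning on one factor at a time shows that $\mathbb E|A_{11}|\gtrsim n_\ell^{-1/2}$. Hence
$$\mathbb E\langle f^{(L)},Y\rangle=2^{-(L-1-\ell)}\,mn_\ell\;\mathbb E|A_{11}|\;\mathbb E\langle\sigma(g),y\rangle\gtrsim m\sqrt{n_\ell}\,R^{-2}.$$

*Conclusion.* Take any coupling of $f^{(L)}$ and $G^{(L)}$, and enlarge the probability space so that it carries the parameters of the network. By (2.4),
$$\mathbb E\langle f^{(L)}-G^{(L)},Y\rangle\ge m\sqrt{n_\ell}\,R^{-2}\left(c-C\sqrt{\frac{\operatorname{Ent}(Y)}{mR^d}}\right).$$
The ratio under the square root is $\lesssim n_1R^{-d}\log R$ if $\ell=1$. If $\ell\ge2$, it is
$$\lesssim n_\ell R^{-d}+\frac{n_\ell}m\,R^{-(d+2)/3}\log R.$$
Choose $R=C_1R_\ell\log(2R_\ell)$ with $C_1$ large, so that the bracket is at least $c/2$. The Cauchy–Schwarz inequality then gives
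$$\big(\mathbb E\|f^{(L)}-G^{(L)}\|^2\big)^{1/2}\gtrsim\frac{m\sqrt{n_\ell}\,R^{-2}}{\sqrt{mn_\ell/R}}=\sqrt m\,R^{-3/2}.$$
This is (3.3), and Theorem 3.1 is proved. ∎

## 4. Proof of Lemma 3.3

The main point is to write $X_{ab}$, up to an error $O(\vartheta n^{-1/2})$, as a combination of centered sums whose coefficients do not depend on $a$ and $b$. Differences can then be taken inside the sums.

*Forward pass.* Let $z_a^2=Z_a$ and $z_a^{\ell+1}=W^{(\ell)}\sigma(z_a^\ell)+b^{(\ell)}$. Given the previous layers, the vectors $(z_a^\ell[i])_{a\le4}$ are independent and Gaussian with a common covariance $S^\ell$. Here $S^2$ is deterministic and
$$S^{\ell+1}_{ab}=1+\frac1{n_\ell}\langle\sigma(z_a^\ell),\sigma(z_b^\ell)\rangle.$$
Write the correlations of $S^\ell$ as $\cos\theta^\ell_{ab}$, with $\theta_{ab}^\ell\in[0,\pi/2]$. Bars denote the infinite-width quantities, defined by $\bar S^2=S^2$ and $\bar S^{\ell+1}_{ab}=\kappa_\ell(\bar S_{ab}^\ell)$. Since $1/4\le\kappa_\ell'\le1/2$ on $[0,v_\ell]$, we have $\bar\theta_{ab}^\ell\asymp\theta_{ab}$. We claim that
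$$S^\ell-\bar S^\ell=O(n^{-1/2}),\qquad\theta_{ab}^\ell-\bar\theta_{ab}^\ell=O(\theta_{ab}\,n^{-1/2}).\tag{4.1}$$

It suffices to treat a pair with $\theta=\theta_{ab}>0$. Indeed, for coinciding inputs only the diagonal of $S^\ell$ is at issue, and it can be estimated by adding an independent input. Let $\Gamma^\ell$ be the conditional covariance of $\xi_i=\big(z_a^\ell[i],\,(z_b^\ell[i]-z_a^\ell[i])/\theta\big)$. Then
$$\Gamma^{\ell+1}=e_1\otimes e_1+\frac1{n_\ell}\sum_i\phi(\xi_i)\otimes\phi(\xi_i),\qquad\phi(p,p')=\Big(\sigma(p),\frac{\sigma(p+\theta p')-\sigma(p)}\theta\Big),$$
and $|\phi(\xi)|\le|\xi|$. The matrix $\bar\Gamma^\ell$ is bounded, and its determinant is $v_\ell^2\sin^2(\bar\theta_{ab}^\ell)/\theta^2\gtrsim1$.

Let $\Phi(\Gamma)$ be the mean of $\phi\otimes\phi$ under $\mathcal N(\Gamma)$. Uniformly in $\theta$, we have $|\Phi(\Gamma)-\Phi(\bar\Gamma^\ell)|\lesssim|\Gamma-\bar\Gamma^\ell|$. Near $\bar\Gamma^\ell$ this follows by differentiating the Gaussian density, and elsewhere from $|\Phi(\Gamma)|\le\operatorname{tr}\Gamma$. Rosenthal's inequality, applied conditionally, and induction now give $\Gamma^\ell-\bar\Gamma^\ell=O(n^{-1/2})$. The first claim in (4.1) follows.

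Since $S^\ell_{aa},S^\ell_{bb}\ge1$, both $\cos\theta_{ab}^\ell$ and
$$\frac{\sin\theta_{ab}^\ell}\theta=\Big(\frac{\det\Gamma^\ell}{S_{aa}^\ell S_{bb}^\ell}\Big)^{1/2}$$
are within $O(n^{-1/2})$ of their infinite-width values. Thus $\sin(\theta_{ab}^\ell-\bar\theta_{ab}^\ell)=O(\theta n^{-1/2})$, which is the second claim.

This also settles the statement about $\overline F$. Given all parameters except $W^{(L-1)}$ and $b^{(L-1)}$, its law is $\mathcal N(S\,\mathrm{Id}_m)$, where $S$ is the average of $S^L_{12}$ over independent inputs $Z_1,Z_2$. By (4.1), $S-\kappa(0)=O(n^{-1/2})$. As $\kappa(0)\ge1$, the squared distance is at most $m\,\mathbb E(\sqrt S-\sqrt{\kappa(0)})^2\lesssim m/n$.

*Backward pass.* Put $\alpha_1=\alpha_2=\alpha$ and $\alpha_3=\alpha_4=\beta$. Let $D_a^\ell$ be the diagonal matrix with entries $1_{z_a^\ell[i]>0}$, and define
$$\delta_a^L=e_{\alpha_a},\qquad\delta_a^\ell=D_a^\ell\,(W^{(\ell)})^\top\delta_a^{\ell+1}.$$
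Then $\delta_a^2=\nabla F_{\alpha_a}(Z_a)$. For all $a,b\le4$, let
$$\Theta_{ab}^\ell=\langle\delta_a^\ell,\delta_b^\ell\rangle,\qquad\bar\Theta_{ab}^\ell=1_{\alpha_a=\alpha_b}\prod_{j=\ell}^{L-1}\frac{\pi-\bar\theta_{ab}^j}{2\pi},\qquad X^\ell=\Theta^\ell-\bar\Theta^\ell.$$
The array in the lemma is a block of $X^\ell$ for $\ell=2$, and $X^L=0$. We show by downward induction that $X^\ell=O(n^{-1/2})$, which implies $\delta^\ell_a=O(1)$.

Fix $2\le\ell\le L-1$, and write $W=W^{(\ell)}$, $D_a=D_a^\ell$ and $\delta_a=\delta_a^{\ell+1}$. Let $\mathcal F$ be generated by the inputs and the parameters below $W$. Let $\mathsf P$ be the projection onto the span of the four vectors $\sigma(z_a^\ell)$. With $W'$ an independent copy of $W$, set
$$\widetilde W=W(\mathrm{Id}-\mathsf P)+W'\mathsf P.$$
Given $\mathcal F$, the matrices $W\mathsf P$ and $W(\mathrm{Id}-\mathsf P)$ are independent, and the $\delta_a$ depend on $W$ only through $W\mathsf P$. So $\widetilde W$ has the law of $W$ and is independent of the $\sigma$-algebra $\mathcal H$ generated by $\mathcal F$ and the $\delta_a$. Decompose
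$$W^\top\delta_a=u_a+\omega_a,\qquad u_a=\widetilde W^\top\delta_a,\qquad\omega_a=\mathsf P(W-W')^\top\delta_a.$$
Given $\mathcal H$, the vectors $(u_a[i])_{a\le4}$ are independent with law $\mathcal N(\Theta^{\ell+1}/n_\ell)$.

Let $e$ be an $\mathcal F$-measurable unit vector. In the expression
$$\langle We,\delta_a\rangle=\big\langle e_{\alpha_a},\,W^{(L-1)}D_a^{L-1}\cdots D_a^{\ell+1}W^{(\ell)}e\big\rangle,$$
each weight matrix acts on a vector independent of it. Conditioning successively shows that the expression is $O(n_\ell^{-1/2})$. The same bound holds for $\langle W'e,\delta_a\rangle$, by independence. As $\mathsf P$ has rank at most four, $\omega_a=O(n^{-1/2})$.

Conditioning on $\mathcal H$ also gives $\mathsf PD_aD_bu_b=O(n^{-1/2})$. Since $\omega_a$ lies in the range of $\mathsf P$, we conclude that
$$\Theta_{ab}^\ell=\langle D_au_a,D_bu_b\rangle+O(1/n).$$

Let $q_{ab}=\operatorname{tr}(D_aD_b)/n_\ell$, and define
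$$M_{ab}=q_{ab}-\frac{\pi-\theta_{ab}^\ell}{2\pi},\qquad N_{ab}=\langle D_au_a,D_bu_b\rangle-q_{ab}\Theta_{ab}^{\ell+1}.$$
These are sums of $n_\ell$ independent centered terms, conditionally on $S^\ell$ and on $\mathcal H$ respectively. Both are $O(n^{-1/2})$. By (4.1),
$$X_{ab}^\ell=q_{ab}X_{ab}^{\ell+1}+\bar\Theta_{ab}^{\ell+1}M_{ab}+N_{ab}+O(\vartheta n^{-1/2}).$$
This completes the induction and proves the first two claims of the lemma.

Now $q_{ab}=\frac12+O(\vartheta)$ for all $a,b$. For $a\le2<b$ we also have $\bar\Theta_{ab}^{\ell+1}=c_\ell+O(\vartheta)$, where $c_\ell=1_{\alpha=\beta}\,2^{-(L-1-\ell)}$. For these indices, therefore,
$$X_{ab}^\ell=\tfrac12X_{ab}^{\ell+1}+c_\ell M_{ab}+N_{ab}+O(\vartheta n^{-1/2}).\tag{4.2}$$
It remains to prove the difference estimates for $M$ and $N$ in each layer.

*Differences.* Let $I_i$ indicate that $z_1^\ell[i]$ and $z_2^\ell[i]$ have opposite signs. Define $I_i'$ in the same way from $z_3^\ell[i]$ and $z_4^\ell[i]$. By (4.1), all the angles $\theta^\ell_{ab}$ are comparable to $\theta_{ab}$ outside an event of probability $\lesssim1/n$. So (2.3) gives
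$$\mathbb E[I_i+I_i']\lesssim\vartheta,\qquad p:=\mathbb E[I_iI_i']\lesssim\frac{\theta_{12}\theta_{34}}{\theta_{13}}+\frac1n.$$
The variables $M_{13}-M_{23}$ and $\square M$ are the conditionally centered averages of the diagonal entries of $(D_1-D_2)D_3$ and $(D_1-D_2)(D_3-D_4)$. Hence
$$\mathbb E(M_{13}-M_{23})^2\lesssim\frac\vartheta n,\qquad\mathbb E(\square M)^2\le\frac pn.$$

Given $\mathcal H$, the $i$-th coordinate of $D_1u_1-D_2u_2$ is Gaussian with variance at most $2\nu_i/n_\ell$, where
$$\nu_i=I_i|\delta_1|^2+|\delta_1-\delta_2|^2.$$
Define $\nu_i'$ in the same way from the inputs $3$ and $4$. The estimates already proved give
$$|\delta_1-\delta_2|^2=\Theta_{11}^{\ell+1}+\Theta_{22}^{\ell+1}-2\Theta_{12}^{\ell+1}=O(\vartheta),\qquad\frac1{n_\ell}\sum_iI_i=q_{11}+q_{22}-2q_{12}=O(\vartheta),$$
and likewise for the inputs $3$ and $4$. For centered jointly Gaussian variables, $\operatorname{Var}(\xi\xi')\le2\,\mathbb E\xi^2\,\mathbb E\xi'^2$. Therefore
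$$\mathbb E\big[(N_{13}-N_{23})^2\,\big|\,\mathcal H\big]\lesssim\frac{|\delta_3|^2}{n_\ell^2}\sum_i\nu_i=O(\vartheta/n),$$
$$\mathbb E\big[(\square N)^2\,\big|\,\mathcal H\big]\lesssim\frac1{n_\ell^2}\sum_i\nu_i\nu_i'=\frac{|\delta_1|^2|\delta_3|^2}{n_\ell^2}\sum_iI_iI_i'+O(\vartheta^2/n).$$
Since $|\delta_a|^2\le1+O(n^{-1/2})$, the event $\{|\delta_1|^2|\delta_3|^2>4\}$ has probability $\lesssim n^{-2}$. Splitting according to this event, and using the Cauchy–Schwarz inequality on it, gives
$$\mathbb E(\square N)^2\lesssim\frac{p+n^{-1}+\vartheta^2}n.$$
Differences in the second index are treated symmetrically. As $1/n\le\vartheta^2$, the lemma follows by iterating (4.2). ∎

## 5. Some remarks on the choice of the widths

*The smallest architecture.* Let $n_L=1$ and disregard logarithms. By Theorem 1.1, accuracy $\varepsilon$ is reached exactly when
$$n_1\gtrsim\varepsilon^{-2d/3},\qquad n_\ell\gtrsim\varepsilon^{-2(d+2)/9}\quad(2\le\ell\le L-1).$$
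The smallest such network has one wide layer followed by narrow layers of equal size. It has $\varepsilon^{-(8d+4)/9}$ parameters, against $\varepsilon^{-4d/3}$ for a network of constant width.

*The output size.* The error per output caused by a layer $\ell\ge2$ grows like $n_L^{9/(2(d+2))}$ until $n_L=n_\ell^{2(d-1)/(3d)}$. From then on it is the same as for a first layer of equal width. For such large outputs the rate is again symmetric in the hidden widths, as in (1.1).

*The limit of conditioning on the hidden layers.* Each component of $f^{(L)}$ lies in a space of dimension at most $n_{L-1}+1$ determined by the hidden layers. By (2.6), the eigenvalues of $K^{(L)}$ beyond the first $N$ have sum of order $N^{-3/d}$. Hence every coupling in which $G^{(L)}$ is independent of the hidden layers has root mean square cost $\gtrsim\sqrt{n_L}\,n_{L-1}^{-3/(2d)}$. This covers every bound obtained by averaging the squared distance between $G^{(L)}$ and the conditionally Gaussian law of the output. Theorem 1.1 shows that the true distance can be smaller by a power of $n_{L-1}$.
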